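# A Sharp Speed Limit for Backpropagation by Linear Passive Waves in Wide Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wave scattering turns backpropagation into the relaxation of a passive medium, and causality alone would let a network of depth $N$ settle in $O(N)$ steps. We determine the true time for linear passive media and wide random networks. The layers have bounded norm, unit mean-square gain, and squared singular values with variance of order $v$. Their orthogonal factors are independent and uniform, and the medium meets them only by scattering through well-conditioned impedances. Suppose that sources and detectors together supply a gain $R\ge N^C$ and that the width is at least $CN^2$. Then the least number of steps in which any such medium produces the backpropagated signal to constant relative mean-square error is

$$\Theta\Big(N+N^{3/2}\sqrt{v/\log R}\Big).$$

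The lower bound needs only width at least $N$, and allows arbitrary wiring, delays, damping, nonreciprocity and time dependence. The upper bound is attained by the scattering iteration of Pehle and Slotine, with geometric scalar impedances and smoothly switched sources. At fixed detector noise, settling in $O(N)$ steps requires stored energy exponential in $vN$, up to a polynomial factor. At infinite width we obtain the corresponding laws for Gaussian linear networks, for ReLU networks with frozen gates and output errors orthogonal to the activation, and for linear residual networks in basis-independent media.

## 1 Introduction

Backpropagation transmits an error signal through a chain of transposed Jacobians. A digital machine does this in one step per layer, and amplifies the signal wherever a singular value exceeds one. Pehle and Slotine [1] proposed replacing this sweep by a physical process. In wave variables every linear layer is a lossless junction, whatever its singular values, and the junctions compose into a passive medium whose equilibrium is exact backpropagation. Passivity gives this construction its tolerance to delays and much of its appeal for analog hardware.

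The value of the construction depends on how quickly the equilibrium is reached. The only restriction that follows from causality is the light cone, one step per layer. The analysis in [1] shows that non-orthogonal layers reflect waves, and that matching them exactly requires metrics pulled back through the downstream weights. It leaves open whether some other passive design could overcome the reflections without such metrics.

A mismatched transmission line can deliver its full power if it is allowed to resonate, but resonance takes time. One can instead accept the reflection and drive the line harder. A deep network presents this choice in every direction of activation space and at every scale of depth.

In this work we find the optimal trade-off, up to constant factors, for wide networks with random orthogonal factors. The media considered are linear, passive, and not tuned to those factors. Our contributions are the following.

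1. **A speed limit for all such media.** After $T$ steps with external gain $R$ and well-conditioned impedances, the expected overlap of the output with the true error signal is at most $4R\exp(-cvN^3/T^2)$ (Theorem 3.1). The bound concerns typical weights. It holds even if the designer knows every singular value.
2. **Optimality of wave scattering.** The iteration of [1], with suitable scalar impedances and a smooth turn-on, matches this limit once the gain and the width are large enough polynomials in $N$ (Theorem 3.2 and Corollary 3.3).
3. **Energy and architecture.** At fixed detector noise and $v$ of order one, running at the light cone costs energy exponential in depth. For wide linear residual networks with branch scale $\varepsilon$ and gain $R\ge N^C$, a basis-independent medium can reach the light cone, up to a constant, exactly when $\varepsilon^2N=O(\log R)$ (Section 4).

For $v$ of order one and polynomial gain, the best passive medium is therefore slower than the sequential sweep by a factor of order $\sqrt{N/\log N}$.

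## 2 Backpropagation as Passive Scattering

This section defines the networks and the media. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms.

### 2.1 Random layers and their mismatch

Consider $N\ge2$ layers with Jacobians

$$A_k=U_kB_k\in\mathbb R^{n_k\times n_{k-1}},\qquad k=1,\dots,N .$$

The widths satisfy $n\le n_k\le 2n$ with $n\ge\max(N,3)$. The $U_k$ are independent and Haar distributed on $SO(n_k)$. The $B_k$ are fixed matrices with

$$\|B_k\|\le K,\qquad \|B_k\|_F^2=n_{k-1},\qquad v\le \frac{\|B_k^\top B_k-I\|_F^2}{n_{k-1}}\le 2v. \tag{1}$$

The second condition places the network on the boundary between vanishing and exploding signals. The *mismatch* $v>0$ measures the variance of the squared singular values. Necessarily $K\ge1$ and $v\le K^2$. These assumptions stand throughout, and $c,C$ denote positive constants that depend only on $K$.

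Given a unit output error $\xi$, backpropagation computes

$$\lambda_N=\xi,\qquad \lambda_{k-1}=A_k^\top\lambda_k .$$

The task is to produce $\lambda_0$. Its size is of order one, since $\mathbb E|\lambda_0|^2=n_0/n_N\in[\tfrac12,2]$.

### 2.2 Passive media and external gain

In the wave variables $w_\pm=(\Theta x\pm\Theta^{-\top}\lambda)/\sqrt2$ of [1], a layer with metric-normalized Jacobian $A$ maps incoming to outgoing waves by the orthogonal matrix

$$S_A=2\Pi_A-I,\qquad \Pi_A=\begin{pmatrix}I\\ A\end{pmatrix}(I+A^\top A)^{-1}\begin{pmatrix}I& A^\top\end{pmatrix}.$$

This is the reflection across the graph of $A$. We allow such junctions to be connected in any passive way.

**Definition 2.1 (Passive medium).** A *passive medium* running for $T$ ticks has a state $\psi_t$ of arbitrary finite dimension and an output $\hat\lambda$, given by

$$\psi_0=0,\qquad \psi_t=\mathbf S_t(\Gamma_t\psi_{t-1}+e_t),\qquad \hat\lambda=\sum_{t=1}^TH_t\psi_t . \tag{2}$$

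It satisfies three conditions.

1. Each $\mathbf S_t$ is a direct sum of an identity and any number of junctions $S_A$. Each of these has $A=\Theta(U_k\oplus I)Z$ for some layer $k$, some matrix $Z$, and some invertible $\Theta$ of condition number at most $\kappa$. Identity summands may be empty.
2. The wiring is passive: $\|\Gamma_t\|\le1$.
3. The layout and the data $\Theta,Z,\Gamma_t,e_t,H_t$ do not depend on $U_1,\dots,U_N$. They may depend in any way on $\xi$ and on $B_1,\dots,B_N$.

The *external gain* of the medium is

$$R=\Big(\sum_t\|H_t\|\Big)\Big(\sum_t|e_t|\Big).$$

Scalar impedances have $\kappa=1$, however much they vary between layers. Taking $Z=B_k\Theta_{k-1}^{-1}$ gives the layer junction of [1]. Taking $\Theta=Z=I$ gives its orthogonal waveguide, from which its Lie–SVD layers are built.

The matrices $\Gamma_t$ can represent delay lines, Kirchhoff junctions, absorbers, circulators, switches and long-range connections. A relaxed write with factor $\omega$ is obtained by splitting the waves with amplitudes $\sqrt{1-\omega}$ and $\sqrt\omega$, scattering the second part, and recombining. So the inner loop of Algorithm 1 in [1], with linear layers, prescribed $\lambda_N$ and weight-independent metrics, is a passive medium for every $\omega\in(0,1]$.

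## 3 The Speed Limit: Bottlenecks, Gain, and Attainability

We proceed in three steps: (i) a bound for every passive medium, (ii) a scattering scheme that meets it, and (iii) the resulting law.

### 3.1 Bottlenecks slow every passive medium

**Theorem 3.1 (Speed limit).** *For the networks of Section 2.1 and any passive medium, let $Y=\langle\hat\lambda,\lambda_0\rangle$. If $T<N$ then $\mathbb EY=0$. For every $T$,*

$$|\mathbb EY|\le 4R\exp\Big(-\frac{c\,vN^3}{\kappa^2T^2}\Big),\qquad \operatorname{Var}Y\le \frac{CR^2(\kappa^2T^2+N^3)}{n}. \tag{3}$$

The variance bound shows that at large width the first inequality governs almost all individual networks.

The proof is in Appendix B. The following picture explains the exponent.

A product of $\ell$ layers concentrates its gain on a fraction of about $1/(v\ell)$ of all directions, so it acts as a bottleneck. Two bottlenecks separated by $\ell$ further layers are in generic position, and a single crossing couples them with amplitude about $(v\ell)^{-1/2}$. A passive medium must therefore accumulate the signal over about $\sqrt{v\ell}$ crossings. A faster medium loses a constant factor at each of about $N/\ell$ places. The external gain pays for about $\log R$ such losses. This sets $\ell\approx N/\log R$ and $T\approx N\sqrt{v\ell}$.

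### 3.2 Tapered scattering with a smooth turn-on

Take Algorithm 1 of [1] with $\omega=1$ and scalar metric factors $\Theta_k=e^{-\alpha k/N}I$. Multiply its two boundary sources by a ramp $h_t$. Each tick then consists of

$$
\begin{gathered}
w_{+,0}\leftarrow\sqrt2\,h_tx_{\rm in}-w_{-,0},\qquad w_{-,N}\leftarrow w_{+,N}-\sqrt2\,h_te^{\alpha}\xi,\\
\begin{pmatrix}w_{-,k-1}\\ w_{+,k}\end{pmatrix}\leftarrow S_{e^{-\alpha/N}A_k}\begin{pmatrix}w_{+,k-1}\\ w_{-,k}\end{pmatrix}\quad\text{for all }k\text{ in parallel.}
\end{gathered}\tag{4}
$$

The taper opens a spectral gap around zero frequency. The ramp avoids exciting the modes outside this gap, so no damping is needed.

**Theorem 3.2 (Attainability).** *Let $1\le\alpha\le N$ and $0<\delta<1$. There is a nondecreasing ramp with $h_0=0$ and $h_t=1$ for $t\ge T$, depending only on $N,K,v,\alpha,\delta$, where*

$$T\le CN\Big(1+\sqrt{\frac{vN}{\alpha}}\Big)\Big(1+\frac{\log(N/\delta)}{\alpha}\Big),$$

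*for which the following holds with probability at least $1-N^2e^{-cn/N}$. For all $|x_{\rm in}|,|\xi|\le1$, iteration (4) started from zero waves gives every state and every costate to error at most $\delta$ at all ticks $t\ge T$.*

*With $x_{\rm in}=0$, reading $\lambda_0$ at tick $T$ defines a passive medium with $\kappa=1$ and $R\le2Te^\alpha$.*

The proof is in Appendix C.

### 3.3 The speed–gain law

Call a medium *accurate* if $\mathbb E|\hat\lambda-\lambda_0|^2\le\frac12\mathbb E|\lambda_0|^2$. This asks only for half the error of outputting zero. Let $T^\star(R)$ be the least running time of an accurate passive medium with $\kappa=1$ and gain at most $R$.

**Corollary 3.3 (Speed–gain law).** *Every accurate passive medium satisfies*

$$T\ge N,\qquad \kappa^2T^2\log(32R)\ge c\,vN^3 . \tag{5}$$

*If $n\ge CN^2$ and $R\ge N^C$, then*

$$\boxed{\;c\Big(N+N^{3/2}\sqrt{\frac v{\log R}}\Big)\le T^\star(R)\le C\Big(N+N^{3/2}\sqrt{\frac v{\log R}}\Big).\;}$$

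*Proof.* Expanding the square shows that accuracy implies $\mathbb EY\ge\frac14\mathbb E|\lambda_0|^2\ge\frac18$. Theorem 3.1 then gives (5) and the lower bound.

For the upper bound, apply Theorem 3.2 with $\delta=\frac14$ and $\alpha=\min(N,\frac12\log R)$. The running time has the stated order, and $2Te^\alpha\le R$ because $R\ge N^C$. On the exceptional event the error is at most $2Te^\alpha+K^N\le e^{C'N}$. For $n\ge CN^2$ this event contributes at most $\frac1{16}$ to the mean-square error. The total is at most $\frac18$, so the medium is accurate. ∎

## 4 Physical interpretation

### 4.1 Gain as stored energy

A detector cannot supply gain without amplifying its own noise. Suppose that each coordinate of each $\psi_t$ is read with independent centered noise of variance $\varsigma^2$.

**Corollary 4.1 (Energy cost).** *If a passive medium is accurate in the presence of this noise, then for every realization of the weights*

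$$\max_t|\psi_t|^2\ \ge\ \frac{c\,\varsigma^2}{T^3}\exp\Big(\frac{c\,vN^3}{\kappa^2T^2}\Big).$$

*Proof.* The noise adds $\varsigma^2\sum_t\|H_t\|_F^2$ to a mean-square error whose total is at most one. Hence $\sum_t\|H_t\|\le\sqrt T/\varsigma$, and some source has $|e_t|\ge R\varsigma T^{-3/2}$. Since $\mathbf S_t$ is orthogonal, $|e_t|\le|\psi_t|+|\psi_{t-1}|$. The noiseless medium is also accurate, so (5) bounds $R$ from below. ∎

**Weak distributed amplification.** If passivity is relaxed to $\|\Gamma_t\|\le e^g$ with $g\ge0$, the proof of Theorem 3.1 applies with $Re^{gT}$ in place of $R$. Accuracy then requires

$$\kappa^2T^2\big(\log(32R)+gT\big)\ge c\,vN^3 .$$

When $\kappa=1$ and the distributed gain dominates, the slowdown $T/N$ is at least of order $(v/g)^{1/3}$.

### 4.2 Standard initializations

We consider three families of width $n$. In each, a medium has the form (2) with passive wiring. Its junctions are $S_{\Theta GZ}$, where $G$ is a layer matrix and $\Theta$ has condition number at most $\kappa$.

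**(a) Gaussian linear networks.** The $A_k$ have independent $\mathcal N(0,1/n)$ entries. The design of the medium does not depend on the weights.

**(b) ReLU networks.** Let $x_k=\max(W_kx_{k-1},0)$ for $k=0,\dots,N$, with a fixed input $x_{-1}\ne0$ and independent $\mathcal N(0,2/n)$ weights. Let $D_k$ be the diagonal gate matrix of layer $k$. The backward pass is $\lambda_{k-1}=D_{k-1}W_k^\top\lambda_k$.

Let $E_k$ be the space of vectors supported on the active units of layer $k$ and orthogonal to $x_k$. Let $A_k$ be the compression of $W_k$ to a map $E_{k-1}\to E_k$, and let $\xi$ be a unit vector in $E_N$. The layer matrices available to the medium are $W_k$, $D_kW_k$ and $A_k$. Both $\xi$ and the design may depend on all preactivations, but not otherwise on the weights. The medium thus receives the entire forward pass for free.

**(c) Linear residual networks.** Let $A_k=(I+\varepsilon W_k)/\sqrt{1+\varepsilon^2}$, where $0<\varepsilon\le1$ and the $W_k$ have independent $\mathcal N(0,1/n)$ entries. The design does not depend on the weights and is *basis independent*. This means that replacing each $A_k$ by $O_kA_kO_{k-1}^\top$, for rotations $O_k$ with $O_N=I$, replaces $\hat\lambda$ by $O_0\hat\lambda$. Iteration (4) with $x_{\rm in}=0$ has this property.

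**Corollary 4.2 (Infinite width).** *Put $\varepsilon=1$ in cases (a) and (b). Fix $N,T,R,\kappa,\varepsilon$ and let $n\to\infty$. If the probability that $|\hat\lambda-\lambda_0|\le\frac12|\lambda_0|$ does not tend to zero, then*

$$T\ge N,\qquad \kappa T\ge \frac{c\,\varepsilon N^{3/2}}{\sqrt{\log(8R)}} .$$

*Conversely, for $R\ge N^C$, iteration (4) reaches this accuracy with probability tending to one, using gain at most $R$ and $T\le C\big(N+\varepsilon N^{3/2}/\sqrt{\log R}\big)$. Here $c$ and $C$ are absolute constants.*

The proof is in Appendix D.

Take polynomial gain and branch scale $\varepsilon=N^{-\beta}$. The optimal time in case (c) is then of order $N$ for $\beta\ge\frac12$, and of order $N^{3/2-\beta}/\sqrt{\log N}$ for $0\le\beta<\frac12$. This gives the range of depths over which the weak reflection of residual blocks, observed in [1], can translate into ballistic settling.

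## 5 Related Work

**Wave variables and physical backpropagation.** The junction $S_A$, the scattering iteration and the pullback matching condition are taken from [1]. They build on wave digital filters [2] and on wave variables in teleoperation [3]. Seely and Gould [4] describe credit in augmented Lagrangian predictive coding as a damped wave, and estimate its speed in a linear regime. Backpropagation has also been realized in photonic meshes [5]. These works study particular dynamics or devices. Classical limits that apply to all passive designs, such as Fano's [6], concern broadband matching of a given load and do not address depth.

**Products of random matrices.** The broadening of Jacobian spectra with depth is central to the theory of dynamical isometry [7]. Kargin [8] bounds the norms of free products. Haagerup, Kemp and Speicher [9] show that resolvents of $\mathcal R$-diagonal operators blow up with exponent $3/2$, which is the exponent behind our upper bound. Such an estimate describes the conditioning of one linear system, and does not exclude a faster medium of a different design. The moment and flag arguments of Appendix A follow the approach of Cohen and Newman [10, 11]. The connection between ReLU Jacobians and random matrix products is developed in [12].

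**Quantum query bounds.** Equation (2) has the form of a quantum query algorithm. The picture in Section 3.1 is amplitude amplification, whose classical wave analogue is known [13]. Our analytic growth bound is related to the hybrid argument [14] and the polynomial method [15]. Its use across many blocks plays the role of a direct product theorem [16]. Known lower bounds for linear systems and non-unitary evolutions [17, 18] use specially constructed instances. We know of no earlier superlinear bound of the form (3) for typical products of random layers. Suppressing a gapped spectrum by a polynomial, as our ramp does, is standard; see for example [19].

## 6 Discussion

Passivity is preserved under composition, but speed is not. Each layer in our setting is bounded and preserves signal size on average, and yet the time per layer grows with the accumulated mismatch $vN$. By Corollary 3.3, more elaborate passive wiring can improve on suitably driven nearest-neighbor scattering by at most a constant factor.

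The hypotheses also show what a faster substrate can change. It can keep $vN$ small through orthogonal or scaled residual layers. It can supply gain, as the directional two-conductance waves of [1] do by giving up the passive energy. Or it can tune its impedances to the weights, as the pullback metric does through a matrix-valued backward recursion. All three appear in [1] as useful options. Our result shows that a linear medium with well-conditioned impedances cannot reach the light cone on these networks if it uses none of them.

## 7 Limitations

The medium is linear in its waves, and the weights and gates are frozen during relaxation. We do not treat nonlinear wave interactions or impedances adapted to the weights. The bound weakens in proportion to the condition number $\kappa$ of matrix-valued impedances. The results concern one error signal at random initialization, and do not bound the total time of a training run. The two-sided mean-square law is proved for $n\ge CN^2$ and $R\ge N^C$, and we have not determined its leading constant. Networks narrower than they are deep are not covered.

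## Appendix A. Products of random layers

Let $(\theta,\theta')$ be a uniformly random orthonormal pair in $\mathbb R^d$, with $d\ge3$. Let $P$ be a symmetric matrix whose eigenvalues have mean one and variance $s$. The fourth moments of the sphere give

$$\mathbb E\,\theta^\top P\theta=1,\qquad \mathbb E(\theta^\top P\theta)^2=1+\frac{2s}{d+2},\qquad \mathbb E(\theta'^\top P\theta)^2=\frac{sd}{(d-1)(d+2)}\ge\frac s{d+1}. \tag{6}$$

The last equality follows from the second one and $\mathbb E|(P-I)\theta|^2=s$.

The three lemmas below concern any $\ell\le N$ consecutive layers. We relabel them $1,\dots,\ell$ and write $M=A_\ell\cdots A_1$.

**Lemma A.1 (Bottleneck).** $\mathbb E\|M\|_1\le Cn/\sqrt{v\ell}$.

*Proof.* Put $\tilde M_1=B_1$ and $\tilde M_{k+1}=B_{k+1}U_k\tilde M_k$. Then $M$ and $\tilde M_\ell$ have the same singular values $\sigma_1\ge\sigma_2\ge\cdots$.

Fix $0\le j<n$ and any $j$-dimensional subspace $V_1\subset\mathbb R^{n_1}$. Choose $V_{k+1}$, measurably in $U_1,\dots,U_k$, to be a $j$-dimensional subspace containing $B_{k+1}U_kV_k$. Let $\Pi_k^\perp$ be the projection onto $V_k^\perp$. Then

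$$\Pi^\perp_{k+1}\tilde M_{k+1}=\Pi^\perp_{k+1}B_{k+1}U_k\,\Pi_k^\perp\tilde M_k .$$

Condition on $U_1,\dots,U_{k-1}$ and take a unit vector $y\perp V_k$. Write $B=B_{k+1}$ and $\theta=U_ky$. Let the columns of $X$ be the images under $U_k$ of an orthonormal basis of $V_k$. Since $\|BX\|\le K$, the projection of $B\theta$ onto the range of $BX$ has norm at least $|X^\top B^\top B\theta|/K$. By (1) and (6),

$$\mathbb E|\Pi^\perp_{k+1}B\theta|^2\le1-\frac{jv}{K^2(n_k+1)}\le 1-\frac{jv}{3K^2n}.$$

Apply this to each column of $\Pi_k^\perp\tilde M_k$ and iterate. The Eckart–Young theorem gives

$$\mathbb E\sum_{i>j}\sigma_i^2\le\mathbb E\|\Pi_\ell^\perp\tilde M_\ell\|_F^2\le2n\exp\Big(-\frac{jv(\ell-1)}{3K^2n}\Big).$$

There are at most $2n\le3(n-1)$ singular values, and $v\le K^2$. So, after adjusting constants, $\mathbb E\sum_{i>j}\sigma_i^2\le Cn\,e^{-cjv\ell/n}$ for every $j\ge0$.

Let $h=\lceil n/(v\ell)\rceil$. Since $v\ell\le K^2n$, we have $h\le Cn/(v\ell)$. Cauchy–Schwarz on consecutive groups of $h$ singular values yields

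$$\mathbb E\|M\|_1\le\sum_{i\ge0}\big(h\cdot Cn\,e^{-ci}\big)^{1/2}\le \frac{Cn}{\sqrt{v\ell}}.\qquad∎$$

**Lemma A.2 (Typical signals stay bounded).** *For fixed unit vectors $u\in\mathbb R^{n_0}$ and $\bar u\in\mathbb R^{n_\ell}$, put $x_k=A_k\cdots A_1u$ and $y_k=A_{k+1}^\top\cdots A_\ell^\top\bar u$. Then $\mathbb E\max_{1\le k\le\ell}|x_k||y_k|\le C$.*

*Proof.* We have $|x_1|\le K$. Each $U_k$ makes the direction of $x_k$ uniform. Hence $|x_k|^2$ is a martingale with independent multiplicative increments, distributed as $|B_k\theta|^2$ for $k\ge2$.

Likewise $(n_\ell/n_k)|y_k|^2$ is a martingale as $k$ decreases, with increments distributed as $(n_k/n_{k-1})|B_k^\top\theta|^2$.

Every increment has the form $\theta^\top P\theta$, where the eigenvalues of $P$ lie in $[0,2K^2]$ and have mean one. By (6) its second moment is at most $1+4K^2/n$. As $\ell\le n$, Doob's $L^2$ inequality bounds both $\mathbb E\max_k|x_k|^4$ and $\mathbb E\max_k|y_k|^4$ by $C$. Cauchy–Schwarz finishes the proof. ∎

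**Lemma A.3 (Largest gain).** *We have $\mathbb E\|M\|^2\le C(1+v\ell)$. Moreover $\|M\|^2\le C(1+v\ell)$ with probability at least $1-e^{-cn/N}$.*

*Proof.* Let $p=\lfloor n/(4K^2(1+v\ell))\rfloor$.

If $p=0$, then $\mathbb E\|M\|^2\le\mathbb E\|M\|_F^2\le2n\le C(1+v\ell)$ and $n\le CN$. Markov's inequality gives the claim.

Suppose $p\ge1$, so that $p\ge cn/N$. Put $d=n_{k-1}$ and $P_0=B_k^\top B_k-I$, and let $g$ be a standard Gaussian vector in $\mathbb R^d$. Jensen's inequality in $|g|^2$ gives

$$\mathbb E|B_k\theta|^{2p}\le\mathbb Ee^{p\theta^\top P_0\theta}\le\mathbb Ee^{(p/d)g^\top P_0g}=\det\Big(I-\frac{2p}dP_0\Big)^{-1/2}\le e^{4vp^2/n}.$$

The last step uses $\operatorname{tr}P_0=0$, the bound $\|2pP_0/d\|\le\frac12$, and $-\log(1-y)\le y+y^2$ for $|y|\le\frac12$.

For a uniform unit vector $\theta$ independent of the layers, these moments multiply. Thus $\mathbb E|M\theta|^{2p}\le e^{4v\ell p^2/n}\le e^p$. Keeping only the top singular direction of $M$ gives

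$$\mathbb E_\theta|M\theta|^{2p}\ge\|M\|^{2p}\prod_{i=0}^{p-1}\frac{1+2i}{n_0+2i}\ge\|M\|^{2p}\Big(\frac p{3en}\Big)^p .$$

Hence $\mathbb E\|M\|^{2p}\le(C(1+v\ell))^p$. Both claims follow, by Jensen's and Markov's inequalities. ∎

## Appendix B. Proof of the speed limit

Passivity limits how fast the output can vary under complex rotations of the layers. Integration by parts expresses the overlap $\mathbb EY$ through a derivative of high order. We combine these two facts with Cauchy's estimate.

### B.1 Passivity bounds analytic growth

**Lemma B.1.** *Fix the $U_k$ and $0<\rho\le1/(24\kappa)$. The map $(\Omega_k)_k\mapsto\hat\lambda(e^{\Omega_1}U_1,\dots,e^{\Omega_N}U_N)$ extends holomorphically from real skew-symmetric matrices to complex ones with $\max_k\|\Omega_k\|\le\rho$. On this set,*

$$|\hat\lambda|\le Re^{24\kappa\rho T}.$$

*Proof.* Consider one junction, with matrix $A=\Theta(U_k\oplus I)Z$. The rotation replaces $A$ by $GA$, where $G=\Theta(e^{\Omega_k}\oplus I)\Theta^{-1}$. We have

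$$\|G-I\|\le\kappa(e^\rho-1)\le\eta,\qquad \eta:=2\kappa\rho\le\tfrac1{12}.$$

Let the columns of $X$ be an orthonormal basis of the graph of $A$, and put $X'=(I\oplus G)X$. Then $\|X'-X\|\le\eta$ and $\|X'^\top X'-I\|\le2\eta+\eta^2<1$.

The matrix $\Pi'=X'(X'^\top X')^{-1}X'^\top$ is therefore holomorphic in $\Omega_k$, and equals $\Pi_{GA}$ when $\Omega_k$ is real. It satisfies

$$\|\Pi'-\Pi_A\|\le\frac{(1+\eta)^2}{1-2\eta-\eta^2}-1\le6\eta .$$

So every junction, and hence every direct sum $\mathbf S_t$, has norm at most $1+12\eta\le e^{24\kappa\rho}$. Insert this bound in

$$\hat\lambda=\sum_{s\le t}H_t\,\mathbf S_t\Gamma_t\cdots\mathbf S_{s+1}\Gamma_{s+1}\,\mathbf S_se_s .\qquad∎\tag{7}$$

### B.2 Integration by parts over a block

**Lemma B.2.** *In the notation of Lemma A.2, put*

$$\Omega_k=\frac{y_kx_k^\top-x_ky_k^\top}{\ell\,(n_k-1)},\qquad k=1,\dots,\ell .$$

*For every smooth real function $f$ of $U_1,\dots,U_\ell$,*

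$$\mathbb E\big[f\,\langle\bar u,Mu\rangle\big]=\mathbb E\Big[\frac{d}{dz}\Big|_{z=0}f(e^{z\Omega_1}U_1,\dots,e^{z\Omega_\ell}U_\ell)\Big],$$

*where the $\Omega_k$ are held fixed in the derivative. Moreover $\mathbb E\max_k\|\Omega_k\|\le C/(\ell n)$.*

*Proof.* For $a<b$, let $L_{ab}$ be the skew-symmetric matrix with entry $1$ at $(a,b)$, entry $-1$ at $(b,a)$, and zeros elsewhere. Let $\partial^k_{ab}$ be the derivative along $U_k\mapsto e^{zL_{ab}}U_k$. These derivatives are skew-adjoint for Haar measure.

The function $\phi=\langle\bar u,Mu\rangle$ is linear in $U_k$, and $\sum_{a<b}L_{ab}^2=-(n_k-1)I$. Therefore

$$\mathbb E[f\phi]=-\frac1{n_k-1}\sum_{a<b}\mathbb E\big[f\,(\partial^k_{ab})^2\phi\big]=\frac1{n_k-1}\sum_{a<b}\mathbb E\big[\partial^k_{ab}f\;\partial^k_{ab}\phi\big].$$

Now $\partial^k_{ab}\phi=\langle y_k,L_{ab}x_k\rangle$, and $\sum_{a<b}\langle y,L_{ab}x\rangle L_{ab}=yx^\top-xy^\top$. Averaging over $k$ gives the identity. The norm bound follows from Lemma A.2. ∎

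### B.3 Proof of Theorem 3.1

**The light cone.** Suppose $T<N$. Expand every $\mathbf S_t$ in (7) as the sum of its blocks. Each resulting term involves at most $T$ of the rotations, so it omits some $U_k$. Since $\lambda_0$ is linear in $U_k$ and $\mathbb EU_k=0$, we get $\mathbb EY=0$. In bounding the mean we may therefore assume $T\ge N$.

**Splitting the network.** Fix an integer $m$ with $1\le m\le N/2$, and put $\ell=\lfloor N/(2m)\rfloor\ge N/(4m)$. Divide the layers into $2m$ consecutive groups of length $\ell$, adding any remainder to the first group. Write the group products as

$$A_N\cdots A_1=Q_mM_m\cdots Q_1M_1 .$$

Condition on the rotations in the groups $M_j$, and take singular value decompositions $M_j=\sum_i\sigma_{j,i}\,u_{j,i}\,\bar u_{j,i}^\top$. With the convention $\bar u_{m+1,\,\cdot}=\xi$,

$$Y=\sum_{i_1,\dots,i_m}\Big(\prod_{j=1}^m\sigma_{j,i_j}\Big)\,\langle\bar u_{1,i_1},\hat\lambda\rangle\prod_{j=1}^m\big\langle\bar u_{j+1,i_{j+1}},\,Q_ju_{j,i_j}\big\rangle . \tag{8}$$

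**One derivative per block.** Fix $i_1,\dots,i_m$. Put $f=\langle\bar u_{1,i_1},\hat\lambda\rangle$, and let $\phi_j$ be the $j$th factor of the last product in (8).

Apply Lemma B.2 to each group $Q_j$ in turn. The function $\phi_j$ and its directions $\Omega_k$ depend only on the rotations of that group. They are therefore unaffected by the derivatives taken in the other groups. Writing $\mathbb E_Q$ for the conditional expectation, we obtain

$$\mathbb E_Q\Big[f\prod_j\phi_j\Big]=\mathbb E_Q\Big[\partial_{z_1}\cdots\partial_{z_m}\big|_{z=0}\,f(U(z))\Big].$$

Here $U_k(z)=e^{z_j\Omega_k}U_k$ for $k$ in group $Q_j$, and the remaining rotations are fixed.

**Cauchy's estimate.** Let $\omega_j$ be the largest $\|\Omega_k\|$ in group $Q_j$. The mixed derivative vanishes if some $\omega_j=0$, so assume that all are positive.

Take $\rho=m/(24\kappa T)$, which is admissible in Lemma B.1 since $m\le T$. The groups are disjoint, so $\max_k\|z_j\Omega_k\|\le\rho$ on the whole polydisc $|z_j|\le\rho/\omega_j$. There $|f(U(z))|\le Re^m$. Hence

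$$\big|\partial_{z_1}\cdots\partial_{z_m}|_{z=0}\,f(U(z))\big|\le R\Big(\frac{24e\kappa T}{m}\Big)^m\prod_j\omega_j .$$

The $\omega_j$ are conditionally independent, and each has conditional mean at most $C/(\ell n)$.

Sum (8) over the indices and average over the independent matrices $M_j$. Lemma A.1 gives

$$|\mathbb EY|\le R\Big(\frac{C\kappa T}{m\ell n}\Big)^m\prod_j\mathbb E\|M_j\|_1\le R\Big(\frac{C_1\kappa T\sqrt m}{\sqrt v\,N^{3/2}}\Big)^m , \tag{9}$$

where we may take $C_1\ge K$.

**Choice of $m$.** Put $m^\ast=vN^3/(eC_1\kappa T)^2$. Since $T\ge N$, $\kappa\ge1$ and $v\le K^2$, we have $m^\ast\le N/2$.

If $m^\ast\ge1$, then (9) with $m=\lfloor m^\ast\rfloor$ gives $|\mathbb EY|\le Re^{-m}\le eRe^{-m^\ast}$. If $m^\ast<1$, then $|\hat\lambda|\le R$ gives $|\mathbb EY|\le\sqrt2R\le4Re^{-m^\ast}$. This proves the first bound in (3).

**The variance.** The smallest nonzero eigenvalue of $-\sum_{a<b}\partial_{ab}^2$ on $SO(d)$ is $d-1$, the Casimir value of the defining representation. The Poincaré inequality on the product group therefore reads

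$$\operatorname{Var}Y\le\frac{\mathbb E|\nabla Y|^2}{n-1},\qquad |\nabla Y|^2=\sum_k\sum_{a<b}(\partial^k_{ab}Y)^2 .$$

A unit tangent vector $(\Omega_k)_k$ has $\|\Omega_k\|\le1$ for every $k$. Along it, the derivative of $\hat\lambda$ has norm at most $24e\kappa TR$, by Cauchy's estimate and Lemma B.1 with $\rho=1/(24\kappa T)$. The derivative of $\lambda_0$ has norm at most $\sum_k\|A_k\cdots A_1\|\,|\lambda_k|$. Thus

$$|\nabla Y|\le24e\kappa TR\,|\lambda_0|+R\sum_{k=1}^N\|A_k\cdots A_1\|\,|\lambda_k| .$$

In each summand the two factors are independent. Their second moments are at most $CN$ (Lemma A.3) and $2$, respectively. Hence $\mathbb E|\nabla Y|^2\le CR^2(\kappa^2T^2+N^3)$. ∎

## Appendix C. Proof of attainability

Collect the outgoing waves of (4) in $\psi=(w_{-,k-1},w_{+,k})_{k=1}^N$. The iteration becomes

$$\psi_t=\mathbf S(\Gamma\psi_{t-1}+h_t\mathbf e).$$

Here $\Gamma$ is a signed permutation, and the source satisfies $|\mathbf e|\le2e^\alpha$. The matrix $F=\mathbf S\Gamma$ is orthogonal. Write $\hat A_k=e^{-\alpha/N}A_k$.

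**Bounding the propagators.** Apply Lemma A.3 to all intervals of layers. With probability at least $1-N^2e^{-cn/N}$,

$$\sum_{j=0}^N\max_k\|\hat A_{k+j}\cdots\hat A_{k+1}\|\le C\sum_{j\ge0}e^{-\alpha j/N}\sqrt{1+vj}\le\Lambda:=\frac{C'N}{\alpha}\Big(1+\sqrt{\frac{vN}\alpha}\Big). \tag{10}$$

The term $j=0$ on the left equals one. The rest of the proof is deterministic and uses only (10).

**The spectral gap.** We claim that $\|(I-F)^{-1}\|\le2\Lambda$.

Given $\psi$, put $r=\psi-F\psi$. Feed the junctions the incoming waves $\Gamma\psi$, so that they emit $F\psi$. At each port form $p=(w_++w_-)/\sqrt2$ and $q=(w_+-w_-)/\sqrt2$. Mark the left and right ports of junction $k$ by $\mathrm L$ and $\mathrm R$. The junction equations are

$$p_k^{\rm R}=\hat A_kp_k^{\rm L},\qquad q_k^{\rm L}=\hat A_k^\top q_k^{\rm R}.$$

At an interior node $k$, the wave pairs seen by junctions $k$ and $k+1$ differ, up to signs, by the two components of $r$ at that node. At the two mirrors, $p_1^{\rm L}$ and $q_N^{\rm R}$ equal $-1/\sqrt2$ times the corresponding components of $r$.

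It follows that $p$ obeys the forward recursion, and $q$ the backward recursion, with zero boundary data and forcing of Euclidean norm at most $|r|$. The solution operators are block triangular. Summing the norms of their block diagonals bounds each by $\Lambda$.

Each of the four sequences $p^{\rm L},p^{\rm R},q^{\rm L},q^{\rm R}$ thus has norm at most $\Lambda|r|$. Their squared norms add up to $|\Gamma\psi|^2+|F\psi|^2=2|\psi|^2$. So $|\psi|\le2\Lambda|r|$, which proves the claim.

Consequently $\psi^\star=(I-F)^{-1}\mathbf S\mathbf e$ is the unique equilibrium at $h=1$, and $|\psi^\star|\le4\Lambda e^\alpha$. Its port values are $p_k=\Theta_kx_k$ and $q_k=\Theta_k^{-1}\lambda_k$ for the exact states and costates, since these satisfy all junction and boundary equations.

**The ramp.** Put $L=\lceil4e\Lambda\rceil$ and $s=\lceil2\alpha+\log(8\Lambda/\delta)\rceil$. Define

$$\varphi(z)=\Big(\frac{1+z+\dots+z^{L-1}}L\Big)^s,\qquad T=s(L-1)+1 .$$

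For $1\le t\le T$, let $h_t-h_{t-1}$ be the coefficient of $z^{T-t}$ in $\varphi$. These coefficients are nonnegative and sum to one.

The iteration satisfies $\psi_t-h_t\psi^\star=F(\psi_{t-1}-h_t\psi^\star)$. Summing this recursion gives

$$\psi_t-\psi^\star=-F^{\,t-T+1}\varphi(F)\psi^\star\qquad(t\ge T).$$

Since $\sum_{i<L}F^i=(I-F^L)(I-F)^{-1}$ has norm at most $4\Lambda$, we have $\|\varphi(F)\|\le e^{-s}$.

Reconstructing any $x_k$ or $\lambda_k$ from the waves multiplies errors by at most $\sqrt2e^\alpha$. The final error is therefore at most $4\sqrt2\,\Lambda e^{2\alpha-s}\le\delta$. Since $\Lambda\le CN^{3/2}$, we also have $T\le C\Lambda(\alpha+\log(N/\delta))$, which is the stated bound.

Finally, for $x_{\rm in}=0$ the readout is $\hat\lambda=-\sqrt2\,w_{-,0}$, and each source has norm at most $\sqrt2e^\alpha$. So $R\le2Te^\alpha$. ∎

## Appendix D. Reduction of the standard initializations

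We prove Corollary 4.2. We first show that in each case the layers may be taken independent, with laws invariant under left rotation.

**Case (a).** This is the rotation invariance of Gaussian matrices.

**Case (b).** Condition on all preactivations $a_k=W_kx_{k-1}$. With probability tending to one, every $x_k$ is nonzero and $\dim E_k=(\frac12+o(1))n$. Conditioning layer by layer shows that the $W_k$ remain independent, with

$$W_k=\frac{a_kx_{k-1}^\top}{|x_{k-1}|^2}+\tilde W_k\Big(I-\frac{x_{k-1}x_{k-1}^\top}{|x_{k-1}|^2}\Big),$$

where the $\tilde W_k$ are fresh Gaussian matrices. The compressions $A_k$ therefore have independent $\mathcal N(0,2/n)$ entries in orthonormal bases.

For $\lambda\in E_k$ we have $\langle W_k^\top\lambda,x_{k-1}\rangle=\langle\lambda,a_k\rangle=\langle\lambda,x_k\rangle=0$. So the backward pass maps $E_k$ into $E_{k-1}$, and acts there as $A_k^\top$.

Let $U_k\in SO(E_k)$. The rotation $U_k\oplus I$ fixes $a_k$ and commutes with $D_k$. Left multiplication by it preserves the conditional law of $W_k$. It acts on each of $W_k$, $D_kW_k$ and $A_k$ in the form required by Definition 2.1.

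**Case (c).** Take independent Haar rotations $O_0,\dots,O_{N-1}$ and $O_N=I$. By basis independence, passing to $\tilde A_k=O_kA_kO_{k-1}^\top$ leaves the error unchanged. It also preserves the norms of all partial products.

The law of $A_k$ is invariant under conjugation, so the law of $A_kO_{k-1}^\top$ is invariant under left rotation. Given $O_k,\dots,O_N$ and the later layers, $\tilde A_k$ has this same law. The $\tilde A_k$ are thus independent and left invariant.

**Applying the theorems.** In all three cases we may now write the $k$th layer as $U_kg_kB_k$. Here $U_k$ is an independent Haar rotation, and the scalar $g_k$ is chosen so that $\|B_k\|_F^2=n_{k-1}$. Condition on everything except the $U_k$.

Recall that a Gaussian matrix with aspect ratio tending to one, normalized to unit mean-square gain, has operator norm tending to $2$. Its squared singular values have variance tending to $1$. It follows that $g_k\to1$ in probability, and that $\|B_k\|\le3$ with probability tending to one. The variance in (1) tends to $1$ in cases (a) and (b).

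In case (c),

$$(1+\varepsilon^2)(A_k^\top A_k-I)=\varepsilon(W_k+W_k^\top)+\varepsilon^2(W_k^\top W_k-I),$$

so the variance tends to $(2\varepsilon^2+\varepsilon^4)/(1+\varepsilon^2)^2\in[\frac34\varepsilon^2,2\varepsilon^2]$. In every case, (1) holds with probability tending to one, with $K=3$ and $v$ comparable to $\varepsilon^2$.

The moment computation in Lemma A.2 gives $|\lambda_0|\to1$ in probability. Relative error at most $\frac12$ implies $Y\ge\frac12|\lambda_0|^2$. By the variance bound in (3), $Y$ differs from its conditional mean by $o(1)$ in probability. Success with nonvanishing probability therefore requires $T\ge N$ and

$$4R\exp\Big(-\frac{c\,\varepsilon^2N^3}{\kappa^2T^2}\Big)\ge\frac12 .$$

This is the lower bound.

Since $g_k\to1$, estimate (10) also holds for the unnormalized layers with probability tending to one. Appendix C with $\delta=\frac14$ and $\alpha=\min(N,\frac12\log R)$ then gives the upper bound. ∎
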